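# Sharp Computational Thresholds for Trimmed Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimming protects a density ratio estimator against outliers whose ratio exceeds that of every inlier. We study outliers that reach deep into the inliers. An adversary may add any number of points, anywhere outside an arbitrarily small fixed lower tail of a $k$-sparse log-linear ratio. We show that the parameter can still be estimated at the minimax rate in polynomial time, for any unknown reference distribution with light tails and anti-concentration. About $k^{2m-1}\log d$ samples suffice, where $m$ is the degree of the first orthogonal polynomial of the log ratio that has a zero in the clean tail. For Gaussian data, every one of these exponents is optimal for statistical query algorithms, although about $k\log d$ samples suffice with unlimited computation. In the Gaussian case we also determine the exponent for every non-critical position and proportion of the outliers.

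## 1 Introduction

Density ratio estimation (DRE) learns $p/q$ from two samples without learning either density. It is used to correct covariate shift [2] and to find sparse changes between Markov networks [3]. A few points with a huge ratio can ruin the estimate, so Liu, Takeda, Suzuki and Fukumizu [1] proposed to trim them. Their guarantee against outliers assumes that the number of outliers is known and that a gap separates their ratios from those of all inliers. Two situations fall outside this picture.

**Cover-up.** An attacker who wants to hide a change will not add points with extreme ratios. Points with moderately small ratios are more useful, since they can restore the mean and variance of the old data.

**Flooding.** The population of interest may be a small, unknown fraction of a pooled sample. All we may know is that the other sources avoid the region most characteristic of the reference.

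How far down the ratio scale may outliers reach, and what does it cost to tolerate them?

Existing methods do not answer this question. The thresholded estimator of [4] is non-convex for log-linear models. Weighted DRE [5, 6] allows contamination of both samples, but under heavy contamination it needs a weight function, chosen in advance, that nearly vanishes on the outliers. List-decodable estimators [7, 8] allow unrestricted outliers, and return a list of approximate means in place of a single consistent estimate.

In this paper we prove three results.

1. **Any clean lower tail is enough** (Theorem 2 and Corollary 1). A polynomial-time estimator has error $O(\sqrt{k\log d/n})$ however many outliers there are. It needs $n\approx k^{2m-1}$, where $m$ is determined by the orthogonal polynomials of the log ratio. No parametric form is assumed for the reference.
2. **The growing exponent is necessary for statistical query algorithms** (Theorem 4). For a Gaussian mean shift, let the outliers lie above $s$, in standard deviations from the reference mean along the direction of change. Up to logarithms, the sample sizes are as follows. The jumps occur at the smallest zeros of the Hermite polynomials.

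| | $s>0$ | $-1<s<0$ | $-\sqrt3<s<-1$ | $\cdots$ |
|---|---|---|---|---|
| Unlimited computation | $k$ | $k$ | $k$ | $\cdots$ |
| Our algorithm and the lower bound | $k$ | $k^3$ | $k^5$ | $\cdots$ |

3. **For Gaussian data we find the whole phase diagram** (Theorems 3 and 4). There are explicit thresholds $1=\nu_0\ge\nu_1\ge\cdots$ such that the exponent is $j$ when the inlier proportion lies strictly between $\nu_j$ and $\nu_{j-1}$.

Several ideas come from earlier work. Our loss is a smooth version of the thresholded loss of [4]. Polynomials that match the sign of a halfspace were used in [9] to learn Gaussian halfspaces under Massart noise, and a one-sided gradient inequality was used in [10] for ReLU regression. In those problems the adversary changes labels, whereas here it controls most of the points. The analysis of penalized stationary points follows [11]. Theorem 3 uses the optimality condition of log-optimal portfolios [12] and flattened Hermite tensors, as in [8]. The lower bounds use the moment matching method of [13].

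The results have limits. The reference sample must be clean, the constants are not optimized, and the lower bounds concern restricted models of computation.

Section 2 sets up the model. Sections 3 and 4 describe the estimator and its computation. Section 5 states the error bounds, Section 6 states the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2 Preliminary: Density Ratios with Outliers above a Level

We identify a data point with its feature vector $x\in\mathbb R^d$. Let $Q$ be the reference distribution and $\mu=E_Qx$. The log-linear model is
$$\frac{dP}{dQ}(x)\propto\exp y(x),\qquad y(x):=\langle\delta^*,x-\mu\rangle .$$
For a level $t$, define $P_t$ by
$$\frac{dP_t}{dQ}=\frac{\exp\min(y,t)}{Z},\qquad Z:=E_Q\exp\min(y,t).\tag{1}$$

**Setting:** We observe an i.i.d. sample $X_q$ of size $n_q$ from $Q$, and a sample $X_p=G\cup B$ of size $n_p$. The good points $G$ are i.i.d. from $P_t$ and independent of $X_q$. The bad points $B$ form any finite multiset in $\{y\ge t\}$, and may be chosen after seeing $G$ and $X_q$. The estimator does not know $Q$, $t$ or $|G|$. We write $n=\min(|G|,n_q)$.

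**Remark:** An i.i.d. sample from $P$, with outliers added above $t$, has this form. Put each inlier in $G$ with probability $\exp\min(0,t-y)$, and otherwise in $B$. Given its size, $G$ is i.i.d. from $P_t$. The expected fraction of inliers kept is $Z\exp(-\mathrm{KL}(Q\|P))$. A similar splitting applies if the ratio is log-linear only below $t$, and elsewhere is merely no smaller than its value at $t$. Thus the model also allows the volatile samples discussed in [1].

## 3 Trimming with Polynomials

### 3.1 Trimming Both Samples

Let $w(z)=-z/(1+z^2)$ for $z<0$ and $w(z)=0$ for $z\ge0$. This weight is 1-Lipschitz and takes values in $[0,1/2]$. Put
$$\ell_p(z)=\int_z^\infty w(s)\,ds,\qquad \ell_q(z)=\int_z^\infty w(s)e^s\,ds .$$
Write $\hat E_q$ and $\hat E_G$ for averages over $X_q$ and $G$. Since $n_p$ is under the adversary's control, we normalize $X_p$ by a free scale $N$ and write $S_N[f]=N^{-1}\sum_{x\in X_p}f(x)$. For an affine function $z(x)$ and a weight $a(x)\in[0,1]$, the loss is
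$$\mathcal L_a(z)=S_N[a\,\ell_p(z)]-\hat E_q[a\,\ell_q(z)].\tag{2}$$
Points of either sample with $z\ge0$ are trimmed.

With $t_N:=\log(NZ/|G|)$ we have
$$\frac{|G|}{N}\frac{dP_t}{dQ}=\exp\big(\min(y,t)-t_N\big),\tag{3}$$
so the target of (2) is $z^*:=y-t_N$. Suppose $t_N\le t$. An untrimmed outlier then has $z<0\le z^*$, and its gradient pushes $z$ toward $z^*$. The danger is that many outliers push $z$ to a function that trims everything, where the gradient vanishes.

### 3.2 Finding a Region of Small Ratio

To prevent this, we first look for a weight $a$ with $S_N[a]$ noticeably below $\hat E_q[a]$. A constant function then makes (2) negative. Trimming everything gives loss zero, so descent cannot end there.

We find $a$ by trimming with a polynomial $h$. Consider
$$\mathcal M(h)=S_N[\ell_p(h)]-\hat E_q[\ell_p(h)]\tag{4}$$
on a convex set $H$ of polynomials, each of which is negative on a constant fraction of $X_q$. Suppose that $H$ contains a polynomial in $y$ with the sign of $y-t_N$. We will show that every stationary point $\hat h$ gives a suitable weight $a=-\hat h\,w(\hat h)$. The degree needed for such an $H$ governs the sample size.

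## 4 Optimization

Let $\hat\mu=\hat E_qx$. For a polynomial $h$, let $\|h\|_1$ be the sum of its absolute coefficients in the monomials of $x-\hat\mu$. For an affine $z$, the gradient $\nabla z$ is its slope. With $K$ as in Section 5, let
$$\Theta=\{z\text{ affine}:\ |\hat E_qz|\le R,\ \|\nabla z\|_2\le K,\ \|\nabla z\|_1\le K\sqrt k\}.$$
We call $z$ *stationary* for a smooth function $F$ on a convex set if
$$F'(z)[z'-z]\ge-1/n_q\quad\text{for all feasible }z'.\tag{5}$$
When there is a convex penalty, its increment from $z$ to $z'$ is added to the left side.

> **Algorithm 1: Polynomial Trimming and Descent**
>
> Input: $X_p$, $X_q$, a family $\mathcal F$ of compact convex sets of polynomials, and constants $\kappa,R,C_\lambda$. First delete the points of $X_p$ with $\|x-\hat\mu\|_\infty>n_pd$.
>
> 1. For $N=1,e^\kappa,e^{2\kappa},\dots$ and each nonempty $H\in\mathcal F$, find a stationary point $\hat h$ of $\mathcal M$ on $H$ and set $a=-\hat h\,w(\hat h)$. Stop as soon as $\hat E_q[a]-S_N[a]\ge\kappa$, and keep this $N$ and $a$.
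> 2. Starting from the constant $-\kappa/2$, decrease $\mathcal L_a$ on $\Theta$ until a stationary point $z_1$ is reached.
> 3. Let $\lambda=C_\lambda\sqrt{\log d/\min(N,n_q)}$. Find a stationary point $\hat z$ of $\mathcal L_1(z)+\lambda\|\nabla z\|_1$ on
> $$\Theta_1=\{z\in\Theta:\ \hat E_q|z-z_1|\le\tfrac12\hat E_qw(z_1)\}.$$
>
> Output: $\hat\delta=\nabla\hat z$.

Here $\mathcal L_1$ is (2) with $a\equiv1$. No global minimum is needed. The Frank–Wolfe method with line search never increases the objective, and it reaches (5) in a number of steps polynomial in $n_q$ and in the range, smoothness and diameter of the problem [14]. The penalty is handled by passing to its epigraph. After the deletion step, these quantities are polynomial in $n_p,n_q,d$ with high probability, for any fixed degree. Each step is a convex program for the families in Theorems 2 and 3, so those estimators run in polynomial time.

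## 5 Estimation Consistency in High-dimensional Settings

Throughout, $K\ge1$ is fixed and $d\ge\max(3,\log n)$. We assume that $\delta^*$ has at most $k$ nonzero entries, that $1/K\le\|\delta^*\|_2\le K$, and that $|t|\le K$.

**Assumption 1.** For every unit vector $v$ and every $l\ge1$, $(E_Q|\langle v,x-\mu\rangle|^l)^{1/l}\le Kl$.

**Assumption 2.** For every unit vector $(b,v)\in\mathbb R^{1+d}$ and every $\epsilon>0$, $Q(|b+\langle v,x-\mu\rangle|\le\epsilon)\le K\epsilon^{1/K}$.

Both hold for log-concave $Q$ whose covariance has eigenvalues bounded above and below. They also hold for the quadratic features of a centered Gaussian Markov network with such a covariance, however dense the network is. This follows from hypercontractivity and the Carbery–Wright inequality [15]. The ratio need not be bounded.

### 5.1 A Base Theorem

Fix a degree $j$, a constant $L\ge1$, and a polynomial $\pi(y)=(y-t_0)g(y)^2$ of degree at most $j$. We require that $-L\le t_0\le t-1/L$ and that the largest absolute coefficient of $g$ lies in $[1/L,L]$.

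Call $\mathcal F$ *admissible* if all its polynomials have degree at most $j$ and $\|h\|_1\le Lk^{j/2}$, and at least one $H\in\mathcal F$ satisfies
$$\pi(y)\in H\qquad\text{and}\qquad \hat E_qw(h)\ge1/L\ \text{ for all }h\in H.\tag{6}$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $\kappa,R,C_\lambda,C$, depending only on $K,j,L$, with the following property. Suppose*
$$n\ge C\,(k^j\log d+\log^{4j}d).\tag{7}$$
*With probability at least $1-1/d$ over $(G,X_q)$, for every $B$ and every admissible $\mathcal F$, Algorithm 1 satisfies*
$$\|\hat\delta-\delta^*\|_2\le C\sqrt{k\log d/n}.\tag{8}$$

The degree affects the required sample size but not the rate. For $k\le\sqrt d$, the rate (8) is minimax even for a Gaussian mean shift without outliers [16]. The family $\mathcal F$ may depend on the data. We now choose it in two settings.

### 5.2 Consistency under Any Number of Outliers

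**Notations:** Define
$$\xi_m=\min_{g\neq0,\ \deg g<m}\frac{E_Q[y\,g(y)^2]}{E_Q[g(y)^2]}.\tag{9}$$
This is the smallest zero of the $m$-th orthogonal polynomial for the law of $y$ under $Q$ [17]. We have $0=\xi_1\ge\xi_2\ge\cdots$.

Let $j=2m-1$ and let $\mathcal F$ consist of the single set
$$H=\{h:\ \deg h\le j,\ \|h\|_1\le L_0k^{j/2},\ \hat E_qh\le-1,\ \hat E_qh^2\le L_0\}.\tag{10}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $t\ge\xi_m+1/K$. If (7) holds with $j=2m-1$, then Algorithm 1 with the set (10) satisfies (8) with probability $1-O(1/d)$, for every $B$. All constants, including $L_0$, depend only on $K$ and $m$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose only that $Q(y<t)\ge\alpha>0$. With probability $1-O(1/d)$, and with constants depending only on $K$ and $\alpha$:*

*(i) a polynomial-time estimator satisfies (8) under (7), for some $j=j(K,\alpha)$;*

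*(ii) an estimator with unlimited running time satisfies (8) under (7) with $j=1$.*

For example, the outliers may occupy all but the lowest percentile of the ratio and outnumber the inliers by any factor. By part (ii), their depth does not affect the statistical exponent.

### 5.3 Consistency under a Bounded Proportion of Outliers

An adversary with a limited budget may be handled at a lower degree. For Gaussian data we can find that degree exactly.

**Setting:** Let $Q=\mathcal N(\mu,\Sigma)$ and $P=\mathcal N(\mu+\Sigma\delta^*,\Sigma)$. Both $\mu$ and $\Sigma$ are unknown and may be dense, and $I/K\preceq\Sigma\preceq KI$. The sample $X_p$ consists of i.i.d. inliers $G^+$ from $P$ and arbitrary points of $\{y\ge t\}$, with $|G^+|\ge\nu n_p$ and $\nu>0$. Here $n=\min(|G^+|,n_q)$.

Put $\Delta^2=\delta^{*\top}\Sigma\delta^*$ and $s=t/\Delta$. For a standard normal variable $W$, define
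$$\nu_j=\inf\{E\,\psi(W):\ \deg\psi\le j,\ \ \psi\ge0\text{ on }[s,\infty),\ \ E\,\psi(W+\Delta)=1\}.\tag{11}$$
Let $s_m$ be the smallest zero of the $m$-th probabilists' Hermite polynomial. Thus $s_1=0$, $s_2=-1$ and $s_3=-\sqrt3$. Set $s_0=\infty$.

**Proposition 1.** *Let $m=\lceil j/2\rceil$. If $s\ge s_m$, then $\nu_j\le0$. If $s<s_m$, then $\nu_j>0$, and $E\psi(W)>0$ for every nonzero $\psi$ of degree at most $j$ that is nonnegative on $[s,\infty)$.*

We build $\mathcal F$ from one convex program, a polynomial version of the Kullback–Leibler importance estimation procedure [2]. Let $\log_\tau$ equal $\log$ on $[\tau,\infty)$ and follow its tangent line below $\tau$. Let $\tilde h$ solve the following problem over polynomials of degree at most $j$, to the accuracy (5):
$$\max_h\ \frac1{n_p}\sum_{x\in X_p}\log_\tau h(x)\quad\text{s.t.}\quad \hat E_qh=1,\quad \|h\|_1\le L_0k^{j/2},\quad \sum_{|\beta|\le j}(\hat E_q\partial^\beta h)^2\le L_0^2.\tag{12}$$
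Form the matrix $D$ with columns $\hat E_q\nabla\partial^\beta\tilde h$, $|\beta|<j$. For each left singular vector $\omega$ of $D$, taken with both signs, $\mathcal F$ contains the set $H_\omega$ of affine $h$ such that
$$\|\nabla h\|_2\le K,\quad\|\nabla h\|_1\le K\sqrt k,\quad|\hat E_qh|\le K+2,\quad \hat E_q[(h-\hat E_qh)\tanh\langle\omega,x-\hat\mu\rangle]\ge c_0 .$$

**Theorem 3.** *In this setting, suppose that $\nu>\nu_j$ and that (7) holds. Then Algorithm 1 with the family $\{H_\omega\}$ satisfies (8) with probability $1-O(1/d)$. The constants, including $\tau,L_0,c_0$, depend only on $K,j,\Delta,s,\nu$, and one choice serves a neighborhood of $(\Delta,s,\nu)$.*

## 6 Computational Lower Bounds

We now give the algorithm full knowledge of $Q=\mathcal N(0,I)$, $\Delta$, $s$ and $\nu$. Let $\delta^*=\Delta v$, where $v$ equals $k^{-1/2}$ on a uniformly random set of $k$ coordinates and is zero elsewhere.

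A statistical query algorithm accesses the data distribution through the oracle $\mathrm{VSTAT}(n)$ [18]. Given a $[0,1]$-valued function with mean $\theta$, the oracle returns $\theta$ up to an error of $\max(1/n,\sqrt{\theta(1-\theta)/n})$. This is the accuracy provided by $n$ samples.

**Theorem 4.** *Let $j\ge1$ and $0<\nu<\nu_{j-1}$. There are outlier distributions $O_v$ supported on $\{y\ge t\}$ such that the following holds for data from $\nu P+(1-\nu)O_v$. The constants $c,C$ depend only on $j,\Delta,s,\nu$.*

*(i) Let $l\ge1$ be an integer and $n\le c(k/l)^j$. For some valid $\mathrm{VSTAT}(n)$ oracle, any algorithm making $M$ queries returns a unit vector $\hat v$ with $\langle\hat v,v\rangle>\sqrt{2l/k}$ with probability at most $(2M+1)k^j(k^2/d)^l$.*

*(ii) Let $d\ge2k^2$. Let $F$ be a polynomial of degree at most $r$ in $n$ samples, with mean $0$ and variance $1$ under $Q^n$. Its mean under the contaminated data, averaged over $v$, satisfies $(EF)^2\le\sum_{i=1}^r(Cnr^{j-1}/k^j)^i$.*

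Take $k\to\infty$ with $k\le d^{0.49}$, and let $l$ be a large constant. By (i), polynomially many queries with $n=o(k^j)$ do not even give a direction correlated with $\delta^*$. By (ii), polynomials of logarithmic degree cannot detect any change until $n$ reaches $k^j$ up to logarithms.

Theorems 3 and 4 therefore match whenever $\nu_j<\nu<\nu_{j-1}$. If $s_m<s<s_{m-1}$, then $\nu_{2m-2}>0$ by Proposition 1, while $\xi_m=\Delta s_m<t$. Hence the exponent $2m-1$ of Theorem 2 is sharp for every $m$.

As an example, for $s<0$ the representation in Section A.4 gives
$$\nu_1=\frac{|s|}{\Delta+|s|},\qquad \nu_2=\min\Big\{\nu_1,\ \tfrac14\big(\sqrt{\Delta^2+4}-\Delta\big)^2\Big\}.$$
With $\Delta=3/2$ and $s=-3/4$, the sample size is about $k$ for $\nu>1/3$, about $k^2$ for $1/4<\nu<1/3$, and about $k^3$ for $\nu<1/4$.

## 7 Conclusion

A sparse density ratio can be estimated at the minimax rate in polynomial time whenever some fixed lower tail of the ratio is free of outliers. Deeper outliers call for higher-degree polynomials and more samples. For Gaussian data this cost is exactly the one imposed by moment matching. Contaminated reference samples, discrete features and matching lower bounds for individual non-Gaussian references are not treated here.

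## Appendix

Positive constants $c,C$ may change from line to line. Put
$$\lambda_0=\sqrt{\log d/n},\qquad\zeta=k^{j/2}\lambda_0 .$$
The constant in (7) is chosen last, so $\zeta$ is as small as we need. Population expectations treat data-dependent functions as fixed.

We write $|h|_1$ and $|h|_2$ for the norms of the coefficient vector of $h$ in the monomials of $x-\mu$. When $\|\hat\mu-\mu\|_\infty\le1$, the norms $|h|_1$ and $\|h\|_1$ differ by a factor of at most $2^j$. Let $\mathcal P(\rho)=\{h:\deg h\le j,\ |h|_1\le\rho\}$. Since $|\cdot|_1$ is submultiplicative and $|y|_1\le K\sqrt k$, a polynomial in $y$ with degree at most $j$ and bounded coefficients lies in $\mathcal P(Ck^{j/2})$.

### A.1 Two Lemmas

**Lemma 1.** *Let $\hat E$ be the average over $n'\ge n$ i.i.d. points. Suppose that $y$ and each coordinate of $x-\mu$ have $L^l$ norm at most $Cl$ for all $l\ge1$. Fix a function $f$ with $|f|\le C(1+|y|)^j$, a radius $\rho$ and a constant $A\ge2$. Under (7), each of the following holds with probability at least $1-d^{-A}$.*

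*(a) For fixed $C$-Lipschitz functions $\phi_x$ with $\phi_x(0)=0$,*
$$\sup_{h\in\mathcal P(\rho)}|(\hat E-E)[f\,\phi_x(h)]|\le C\rho\lambda_0 .$$

*(b) For fixed bounded Lipschitz functions $\phi_1,\phi_2$,*
$$\sup_{h_1,h_2\in\mathcal P(\rho)}|(\hat E-E)[f\,\phi_1(h_1)\phi_2(h_2)]|\le C(1+\rho)\lambda_0 .$$

*Proof.* Let $l=A\log d$ and let $\varepsilon_i$ be independent random signs. For a class $\mathcal T$, put
$$\mathcal R(\mathcal T)=\Big\|\sup_{T\in\mathcal T}\Big|\frac1{n'}\sum_i\varepsilon_if(x_i)T(x_i)\Big|\Big\|_{L^l}.$$
By symmetrization and Markov's inequality, it suffices to bound $\mathcal R$ for the two classes.

We use the following inequality [20, Theorem 3.1]. If $U_i$ are independent and centered, with $\|U_i\|_{L^r}\le Cr^{2j}$ for all $r\ge1$, then $\|\sum_{i\le n'}U_i\|_{L^l}\le C(\sqrt{n'l}+l^{2j})$. By Hölder's inequality, it applies to $\varepsilon_if(x_i)$ times any monomial of degree at most $j$ in $x_i-\mu$. There are at most $(d+1)^j$ monomials, and $(d+1)^{j/l}\le C$. Using $n\ge\log^{4j}d$, we obtain $\mathcal R(\mathcal P(\rho))\le C\rho\lambda_0$.

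Composition with $C$-Lipschitz functions that vanish at zero multiplies $\mathcal R$ by at most $2C$. This is the contraction inequality [19, Theorem 4.12], applied conditionally on the sample to the maps $b\mapsto f(x_i)\phi_{x_i}(b/f(x_i))$. This proves (a).

Adding back the value at zero gives $\mathcal R(\{\phi_i(h)\})\le C(1+\rho)\lambda_0$. Now use $4\phi_1\phi_2=(\phi_1+\phi_2)^2-(\phi_1-\phi_2)^2$. Squaring is Lipschitz on bounded sets, so a second contraction proves (b). ∎

In particular, $\|\hat\mu-\mu\|_\infty\le C\lambda_0$.

**Lemma 2.** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that $Q(|g(y)|\le c_\epsilon)\le\epsilon$ for every polynomial $g$ of degree at most $j$ whose largest absolute coefficient is $1$.*

*Proof.* Write $g(y)=b\prod_i(y-r_i)$ with complex roots $r_i$. Then $|b|\prod_i(1+|r_i|)\ge1$. By Assumptions 1 and 2, outside an event of probability $\epsilon$ we have $|y|\le C$ and $|y-\operatorname{Re}r_i|\ge c$ for all $i$. These two bounds give $|y-r_i|\ge c'(1+|r_i|)$. Multiply over $i$. ∎

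### A.2 Proof of Theorem 1

By Jensen's inequality, $c\le Z\le C$. Hence $dP_t/dQ\le C$, and Lemma 1 applies to both $G$ and $X_q$. We apply it with $\rho=Ck^{j/2}$ to the finitely many classes used below. This lets us exchange empirical and population averages at a cost of $C\zeta$, uniformly over each class.

By the tail bound in Assumption 1, we may also assume that no point of $G$ has $\|x-\hat\mu\|_\infty>|G|d$. Then no good point is deleted. These events depend only on $(G,X_q)$.

**Step 1 stops at a valid scale.** Consider the grid value $N$ with $t_0-\kappa<t_N\le t_0$, and a set $H$ satisfying (6). Apply (5) to $\mathcal M$ with the feasible point $\pi(y)$. Since $\ell_p'=-w$, this gives
$$\hat E_q[a]-S_N[a]\ \ge\ S_N[w(\hat h)\pi(y)]-\hat E_q[w(\hat h)\pi(y)]-1/n_q .$$
Bad points have $\pi(y)\ge0$ and can be dropped from the right side. By (3) and Lemma 1,
$$\hat E_q[a]-S_N[a]\ \ge\ E_Q[w(\hat h)\chi]-C\kappa-C\zeta,\qquad \chi:=\pi(y)\big(e^{\min(y,t)-t_0}-1\big).$$
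The two factors of $\chi$ have the same sign. Since $|e^b-1|\ge\frac12\min(|b|,1)$,
$$\chi\ge\tfrac12\,g(y)^2\,|y-t_0|\min(|y-t_0|,1/L).$$
Lemma 2 gives $c_1>0$ with $Q(\chi\le c_1)\le1/(2L)$. By (6), $E_Qw(\hat h)\ge1/(2L)$. As $w\le1/2$, it follows that $E_Q[w(\hat h)\chi]\ge c_1/(4L)$. For a small enough constant $\kappa$, the stopping test is passed.

From now on, $N$ and $a$ are the values at which Step 1 actually stops. We have shown that $t_N\le t_0\le t-1/L$.

The test gives $\hat E_qa\ge\kappa$, so $E_Qa\ge\kappa/2$. Outside a set of $Q$-probability $\kappa/4$, we have $dP_t/dQ\ge c$. Therefore $\hat E_Ga\ge c$. Since $(|G|/N)\hat E_Ga\le S_N[a]\le1$, we get $N\ge c|G|$.

Thus $N\asymp|G|$ and $|t_N|\le C$. In particular, $N$ belongs to a deterministic set of $O(1)$ grid values, and $z^*=y-t_N$ lies in $\Theta$ for a large enough $R$.

**A curvature inequality.** Let $z\in\Theta$ and $u=z-z^*$. Then $|z|_2,|u|_2\le C$ and $|u|_1\le C\sqrt k$. Let $b(x)\in[0,1]$ be any weight. A bad point with $w(z)>0$ has $z<0\le z^*$, and hence $u<0$. Therefore
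$$\mathcal L_b'(z)[u]\ \ge\ \hat\Gamma_b(z):=\hat E_q[b\,w(z)e^zu]-\frac{|G|}N\hat E_G[b\,w(z)u].\tag{13}$$
By (3), the population version of the right side is
$$\Gamma_b(z)=E_Q\big[b\,w(z)\big(e^z-e^{\min(z^*,\,t-t_N)}\big)u\big].$$
Where $w(z)>0$, we have $z<0$ and $t-t_N\ge1/L$. There, $z-\min(z^*,t-t_N)$ has the sign of $u$ and absolute value at least $\min(|u|,1/L)$. The integrand is therefore at least
$$\tfrac12\,b\,w(z)e^z\,|u|\min(|u|,1/L).$$

Suppose that $E_Q[b\,w(z)]\ge\gamma>0$. Then $b\,w(z)\ge\gamma/2$ with probability at least $\gamma/2$. By Assumptions 1 and 2, the events $\{z<-C_\gamma\}$ and $\{|u|<c_\gamma|u|_2\}$ each have probability at most $\gamma/8$ for suitable constants. Hence
$$E_Q[b\,w(z)]\ge\gamma\quad\Longrightarrow\quad\Gamma_b(z)\ge c'_\gamma|u|_2^2 .\tag{14}$$

**Step 2 gives a rough estimate.** We have $\ell_q(-\kappa/2)\ge(1-\kappa/2)\ell_p(-\kappa/2)$. Together with the stopping test, this gives
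$$\mathcal L_a(z_1)\le\mathcal L_a(-\kappa/2)\le-\tfrac\kappa2\ell_p(-\kappa/2)=:-c_2 .$$
Since $\ell_p\ge0$, it follows that $E_Q[a\,\ell_q(z_1)]\ge c_2/2$. Now $\ell_q(z)\le\min\{1,(1+z^2)w(z)\}$, and $|z_1|\le C$ outside a set of probability $c_2/4$. So $E_Q[a\,w(z_1)]\ge\gamma$ for a constant $\gamma>0$.

Expand $u=z-y+t_N$ in (13). The functions $w(z)$, $zw(z)$, $w(z)e^z$ and $zw(z)e^z$ are bounded and Lipschitz. Lemma 1(b), with $f=1$ and $f=y$, gives $|\hat\Gamma_a-\Gamma_a|\le C\zeta$ uniformly. By (5), (13) and (14), we obtain $|z_1-z^*|_2^2\le C\zeta$. For small $\zeta$,
$$\hat E_q|z_1-z^*|\le C\sqrt\zeta\le\gamma/4\le\tfrac12\hat E_qw(z_1).$$
Thus $z^*\in\Theta_1$. As $w$ is 1-Lipschitz, every $z\in\Theta_1$ has $\hat E_qw(z)\ge\gamma/4$, and so $E_Qw(z)\ge\gamma/8$. Hence (14) applies throughout $\Theta_1$ with $b\equiv1$.

**Step 3 gives the optimal rate.** Let $\phi(z)$ be $w(z)$ or $w(z)e^z$. Since $|\phi'(z)|(1+|z|)\le C$, the map $r\mapsto\phi(z^*(x)+r)\,r$ is $C(1+|y|)$-Lipschitz. It also vanishes at zero.

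Apply Lemma 1(a) with $f=1+|y|$ at the radii $\lambda_0,2\lambda_0,4\lambda_0,\dots$ up to $C\sqrt k$, and for each of the $O(1)$ possible values of $N$. This requires $O(\log n)=O(d)$ applications, which a large enough $A$ accommodates. We obtain
$$|\hat\Gamma_1(z)-\Gamma_1(z)|\le C_3\lambda_0(|u|_1+\lambda_0)\qquad\text{for all }z\in\Theta.$$

Now let $u=\hat z-z^*$. Sparsity of $\delta^*$ gives $\|\delta^*\|_1-\|\hat\delta\|_1\le3\sqrt k\,|u|_2-|u|_1$. Stationarity, (13) and (14) yield
$$c|u|_2^2-C_3\lambda_0(|u|_1+\lambda_0)\le\lambda\big(3\sqrt k\,|u|_2-|u|_1\big)+1/n_q .$$
Since $N\asymp|G|$, we can choose $C_\lambda$ so that $C_3\lambda_0\le\lambda\le C\lambda_0$. Then $c|u|_2^2\le C\sqrt k\lambda_0|u|_2+C\lambda_0^2$. Hence $\|\hat\delta-\delta^*\|_2\le|u|_2\le C\sqrt k\lambda_0$, which is (8). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Let $g$ attain (9), scaled so that $E_Qg(y)^2=4K$. Its largest absolute coefficient is bounded above by Lemma 2 and below by Assumption 1. Put $t_0=t-1/(2K)$ and $\pi(y)=(y-t_0)g(y)^2$. Then
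$$E_Q\pi(y)=4K(\xi_m-t_0)\le-2,\qquad E_Q\pi(y)^2\le C.$$
Lemma 1(a), with $f=1$ and $f=\pi(y)$, shows that $\pi(y)\in H$ for a large enough $L_0$.

For any $h\in H$, split the expectation according to whether $|h|\le2L_0$:
$$1\le\hat E_q\max(-h,0)\le(1+4L_0^2)\,\hat E_qw(h)+\frac{\hat E_qh^2}{2L_0}.$$
The last term is at most $1/2$. So (6) holds for a suitable $L$, and Theorem 1 applies. ∎

*Corollary 1.* By Assumption 2, there is $\epsilon=\epsilon(K,\alpha)>0$ with $Q(y\le t-2\epsilon)\ge\alpha/2$.

For (i), we claim that $\xi_m\le t-\epsilon$ for some $m=m(K,\alpha)$. Theorem 2 then applies after enlarging $K$.

If the claim fails, then for each $m$ there is a law of $y$ and a level $t^{(m)}$ that satisfy our hypotheses, with $E[(y-t^{(m)}+\epsilon)g(y)^2]\ge0$ whenever $\deg g<m$. By Assumption 1, along a subsequence the levels converge to some $t$, and the laws converge weakly and in all moments.

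The limit law has an exponential moment and gives mass at least $\alpha/2$ to $(-\infty,t-2\epsilon]$. It also satisfies $E[(y-t+\epsilon)g(y)^2]\ge0$ for every polynomial $g$. Because of the exponential moment, polynomials are dense in $L^2$ of this law weighted by $1+|y|$. Letting $g$ tend to the indicator of $(-\infty,t-2\epsilon]$ gives a contradiction.

For (ii), let $\mathcal F$ consist of all singletons $\{h\}$ with $h$ affine and $\|h\|_1\le L\sqrt k$. Take $\pi(y)=y-t+\epsilon$. Then $E_Qw(\pi(y))\ge c$, so the singleton $\{\pi(y)\}$ satisfies (6). Apply Theorem 1 with $j=1$. ∎

### A.4 Proof of Proposition 1

The case $j=0$ is immediate, so let $j\ge1$.

Suppose $s\ge s_m$. Let $g$ attain (9) for the standard normal law, and put $\psi(b)=(b-s_m)g(b)^2$. This polynomial has degree at most $j$, is nonnegative on $[s,\infty)$, and has $E\psi(W)=0$. Moreover,
$$E\psi(W+\Delta)=e^{-\Delta^2/2}E\big[(e^{\Delta W}-e^{\Delta s_m})\psi(W)\big]>0 .$$
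Hence $\nu_j\le0$.

Suppose $s<s_m$. By the Markov–Lukács theorem [17, §1.21], a polynomial of degree at most $j$ that is nonnegative on $[s,\infty)$ has the form
$$\psi(b)=\sigma_0(b)+(b-s)\sigma_1(b).$$
Here $\sigma_0$ and $\sigma_1$ are sums of squares, of degrees at most $j$ and $j-1$. The polynomials squared in $\sigma_1$ have degree below $m$, so (9) gives
$$E\psi(W)\ge E\sigma_0(W)+(s_m-s)E\sigma_1(W).$$
This is positive unless $\psi=0$. These polynomials form a closed cone of finite dimension. By compactness, $E\psi(W)\ge c\,|E\psi(W+\Delta)|$ on the cone, so $\nu_j>0$. ∎

### A.5 Proof of Theorem 3

Assumptions 1 and 2 hold after enlarging the constant in them. Lemma 1 applies to $G^+$ and $X_q$, and with high probability no inlier is deleted.

**A feasible polynomial.** Choose $\psi$ feasible in (11) with $E\psi(W)<\nu$. Taking a convex combination with the constant $1$, we can arrange that $0<E\psi(W)<\nu$. Then $h^\circ=\psi(y/\Delta)/E\psi(W)$ is nonnegative on the outliers, and
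$$E_Qh^\circ=1,\qquad\nu E_Ph^\circ=1+\eta\quad\text{for some }\eta>0 .$$
A small translate of $\psi$ works for all nearby $(\Delta,s,\nu)$, which gives the stated uniformity.

For $\deg h\le j$, the Hermite expansion gives
$$E_Qh^2=\sum_{i=0}^j\frac1{i!}\big\|(\Sigma^{1/2})^{\otimes i}E_Q\nabla^ih\big\|_F^2\ \asymp\ \sum_{|\beta|\le j}(E_Q\partial^\beta h)^2.\tag{15}$$
A monomial of degree at most $j$ has at most $2^j$ nonzero derivatives. Lemma 1(a) therefore gives
$$\sum_\beta|(\hat E_q-E_Q)\partial^\beta h|\le C\lambda_0|h|_1,\qquad\sum_\beta|\hat E_q\partial^\beta h|\le C|h|_1.\tag{16}$$
Thus $\hat E_qh^\circ=1+O(\zeta)$, and $h^\circ/\hat E_qh^\circ$ is feasible in (12) for a large enough $L_0$. Also $E_Q\tilde h\le1+C\zeta$ and $E_Q\tilde h^2\le C$.

**Two inequalities for $\tilde h$.** Let $\phi(b)=1/\max(b,\tau)$, the derivative of $\log_\tau$. First-order optimality in (12) gives
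$$\frac1{n_p}\sum_{x\in X_p}\phi(\tilde h)\Big(\frac{h^\circ}{\hat E_qh^\circ}-\tilde h\Big)\le\frac1{n_q}.$$
We have $\tilde h\,\phi(\tilde h)\le1$ everywhere, and $\phi(\tilde h)h^\circ\ge0$ on the outliers. Since $|G^+|\ge\nu n_p$, Lemma 1(b) yields
$$\nu E_P[\phi(\tilde h)h^\circ]\le1+C\zeta.\tag{17}$$

Next, if $Q(\tilde h<\tau)\ge\tau$, then $E_Q\phi(\tilde h)\ge1$. Otherwise, the Cauchy–Schwarz inequality gives $E_Q\max(\tilde h,\tau)\le1+C\zeta+\tau+C\sqrt\tau$, with $C$ independent of $\tau$. Fix $\tau$ small and apply Jensen's inequality. In both cases,
$$E_Q\phi(\tilde h)\ge\frac1{1+\eta/2}.\tag{18}$$

**The polynomial $\tilde h$ depends on $y$.** Put $v_0=\Sigma\delta^*/\Delta^2$ and $x_\perp=x-y\,v_0$. The vector $x_\perp$ has the same law under $P$ and $Q$, and is independent of $y$ under both. Write
$$\tilde h=\sum_{i=0}^jy^i\,h_i(x_\perp),\qquad\partial_{v_0}\tilde h=\sum_{i=1}^ji\,y^{i-1}h_i(x_\perp).$$
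Let $J^2=E_Q(\partial_{v_0}\tilde h)^2$. All norms on univariate polynomials of degree at most $j$ are equivalent, so $\sum_{i\ge1}Eh_i^2\le CJ^2$. Hence $\tilde h-h_0$ has $L^2$ norm at most $CJ$ under both $P$ and $Q$.

By independence, $\nu E_P[\phi(h_0)h^\circ]=(1+\eta)E_Q\phi(h_0)$. As $\phi$ is Lipschitz, (17) and (18) give
$$\frac{1+\eta}{1+\eta/2}-CJ\le1+C\zeta .$$
Therefore $J\ge c$.

**Extracting a direction.** Applying (15) and (16) to the derivatives of $\tilde h$ gives $\|D^\top v_0\|_2\ge c_3$ for a constant $c_3>0$. The last constraint in (12) gives $\|D\|_F^2\le jL_0^2$. In terms of the singular values $\sigma_i$ and left singular vectors $\omega_i$,
$$\sum_i\sigma_i^2\langle\omega_i,v_0\rangle^2\ge c_3^2 .$$
The terms with $\sigma_i<\epsilon$ or $|\langle\omega_i,v_0\rangle|<\epsilon$ add up to at most $\epsilon^2(\|v_0\|_2^2+jL_0^2)$. So some signed singular vector $\omega$ has singular value at least $c$ and $\langle\omega,\Sigma\delta^*\rangle\ge c$.

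This vector has the form $\omega=D\omega'$ with $\|\omega'\|_2\le C$. By (16), the absolute entries of $D$ sum to at most $Ck^{j/2}$. Hence $\|\omega\|_1\le Ck^{j/2}$.

**The family is admissible.** Under $Q$, the variable $\langle\omega,x-\hat\mu\rangle$ is Gaussian with mean $O(\zeta)$ and variance at most $K$. Lemma 1(b) and Gaussian integration by parts give
$$\hat E_q[(y-\hat E_qy)\tanh\langle\omega,x-\hat\mu\rangle]\ge\langle\omega,\Sigma\delta^*\rangle\,E_Q\tanh'\langle\omega,x-\hat\mu\rangle-C\zeta\ge c_0$$
for a small constant $c_0$. Hence $\pi(y)=y-t+1$ belongs to $H_\omega$.

Every $h\in H_\omega$ has $\hat E_q|h-\hat E_qh|\ge c_0$. By Lemma 1(a), such an $h$ is Gaussian under $Q$ with bounded mean and variance in $[c,C]$. Thus $E_Qw(h)\ge c$, and (6) follows.

Finally, split $G^+$ as in the Remark of Section 2. With probability $1-e^{-cn}$, this produces a set $G$ with $|G|\ge c|G^+|$. Theorem 1, applied conditionally on $|G|$, covers all admissible families at once and completes the proof. ∎

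### A.6 Proof of Theorem 4

**Matching moments.** Consider finite nonnegative measures on $[s,\infty)$ with bounded, compactly supported densities. Their moments of orders $0,\dots,j-1$ form a convex cone. We claim that this cone contains the moment vector of $\mathcal N(0,1)-\nu\mathcal N(\Delta,1)$.

If not, a separating hyperplane gives a nonzero polynomial $\psi$ of degree at most $j-1$ that is nonnegative on $[s,\infty)$ and satisfies $E\psi(W)\le\nu E\psi(W+\Delta)$. Since $\nu_{j-1}>0$, Proposition 1 gives $E\psi(W)>0$. Then $E\psi(W+\Delta)>0$, and (11) gives $\nu_{j-1}\le\nu$, a contradiction.

So there is a distribution $O$ on $[s,\infty)$, with a bounded and compactly supported density, such that $\nu\mathcal N(\Delta,1)+(1-\nu)O$ has the same first $j-1$ moments as $\mathcal N(0,1)$. Its $\chi^2$ divergence $V$ from $\mathcal N(0,1)$ is finite.

Let $O_v$ have law $O$ along $v$ and be independently standard normal on $v^\perp$. Let $1+f_v$ be the density of $\nu P+(1-\nu)O_v$ with respect to $Q$. Then $f_v$ is a function of $\langle v,x\rangle$, and its normalized Hermite coefficients $b_i$ vanish for $i<j$. Thus
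$$0\le E_Q[f_vf_{v'}]=\sum_{i\ge j}b_i^2\langle v,v'\rangle^i\le V\langle v,v'\rangle^j.\tag{19}$$
Let $T=k\langle v,v'\rangle$ be the size of the overlap of the two supports. For fixed $v$ and random $v'$,
$$\Pr(T\ge l)\le\binom kl(k/d)^l\le(k^2/d)^l=:\epsilon_l.\tag{20}$$

**Part (i).** Let $\mathcal E$ be a set of directions with probability at least $k^j\epsilon_l$. For independent $v,v'$ conditioned on $\mathcal E$, (20) gives $\Pr(T\ge l)\le k^{-j}$. With (19), this yields
$$\|E[f_v\mid\mathcal E]\|_{L^2(Q)}^2\le\rho:=2V(l/k)^j,\qquad\|E[v\mid\mathcal E]\|_2^2\le2l/k.\tag{21}$$

Fix a query with mean $\theta_0$ under $Q$ and mean $\theta_v$ under the contaminated law. By Cauchy–Schwarz and (21), each of the two events $\pm(\theta_v-\theta_0)>\sqrt{\rho\,\theta_0(1-\theta_0)}$ has probability less than $k^j\epsilon_l$. Outside these events, $b=|\theta_v-\theta_0|$ satisfies $b^2\le\rho(\theta_v(1-\theta_v)+b)$, and so
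$$b\le\max\big(2\rho,\sqrt{2\rho\,\theta_v(1-\theta_v)}\big).$$
Thus $\theta_0$ is a valid answer when $n\le1/(2\rho)$.

Let the oracle answer $\theta_0$ whenever this is valid, and fix the algorithm's random bits. Except with probability $2Mk^j\epsilon_l$, the algorithm follows a single transcript that does not depend on $v$, and outputs a fixed $\hat v$. By the second bound in (21), the event $\langle\hat v,v\rangle>\sqrt{2l/k}$ has probability less than $k^j\epsilon_l$. This proves (i).

**Part (ii).** The likelihood ratio with respect to $Q^n$ is $E_v\prod_{i\le n}(1+f_v(x_i))$. Expand the product. Terms indexed by different sets of samples are orthogonal, and terms involving more than $r$ samples are orthogonal to $F$. By Cauchy–Schwarz and (19),
$$(EF)^2\le\sum_{i=1}^r\binom ni V^ik^{-ji}\,E\,T^{ji}.$$
Since $d\ge2k^2$, (20) gives $\Pr(T\ge l)\le2^{-l}$, so $ET^{ji}\le(2ji)^{ji}$. Using $\binom ni\le(en/i)^i$, the $i$-th term is at most $(Cn\,i^{j-1}/k^j)^i$. This proves (ii). ∎
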